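# A Sharp Threshold for Certified Machine Unlearning via Noiseless Stochastic Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Certified unlearning by fine-tuning relies on injected noise, while the common practical baseline just continues plain SGD on the retained data. We determine when this baseline is certified against an unbounded adversary who knows all the data. The losses are smooth and strongly convex, and the data are independent and non-degenerate. The answer compares the entropy of a mini-batch, about $b\log(n/b)$, with the logarithmic volume contraction $\chi$ of one step. When $\chi$ is smaller, a number of steps logarithmic in the training time $T$ makes the model indistinguishable from a retrained one in total variation. The dimension enters this number only through a logarithm. When $\chi$ is larger, $\Omega(T)$ steps are necessary. For logistic regression with step size $\eta$ and regularization $\lambda$, the transition is at $d\log\frac1{1-\eta\lambda}=(1+o(1))\,b\log(n/b)$. A constant factor below the threshold, plain SGD unlearns at the rate previously proved for noisy SGD, up to a constant.

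## 1 Introduction

An unlearning algorithm is certified if its output is statistically close to a model retrained without the deleted data. Chien, Wang, Chen and Li [1] certify projected noisy SGD (PNSGD). They track the $W_\infty$ distance between two training processes, and the Gaussian noise converts this distance into a Rényi bound. The randomness of the mini-batches is only averaged over at the end. Their bound becomes infinite as the injected noise tends to zero.

We ask when the mini-batches can do the work of the noise. Two plain SGD trajectories approach each other geometrically, but this alone certifies nothing, because every step is invertible. An adversary who knows the data and identifies the batches can run the algorithm backwards and recover the model that was to be forgotten.

Two quantities compete. Each step chooses among roughly $(n/b)^b$ batches and shrinks volume by a factor $e^{-\chi}$, where $\chi\approx\eta\operatorname{tr}\nabla^2f$. We prove a phase transition at their balance point. For $m$-strongly convex, $L$-smooth losses, in the regime of Corollary 3.3, the cost of total variation error $\delta$ is as follows.

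| Volume contraction | Unlearning steps | Result |
|---|---|---|
| $\chi\le \frac1{65}\,b\log(n/b)$ | $O\big(\frac1{\eta m}\log\frac{QT}\delta\big)$ | Theorem 3.5 |
| $\chi\le(1-\varepsilon)\,b\log(n/b)$ | $O\big(\frac{L}{\varepsilon m}\cdot\frac1{\eta m}\log\frac{QT}\delta\big)$ | Theorem 3.1 |
| $\chi\ge(1+\varepsilon)\,b\log(n/b)$ | $\Omega\big(\frac{\varepsilon m}{L}\,T\big)$ | Theorem 3.2 |

Here $Q$ bounds the size and regularity parameters of the problem.

Our main tool is an extraction lemma (Lemma 3.4). A single fresh sample, unknown to the adversary, would hide the small remaining difference between two trajectories. The lemma shows that an unknown choice among publicly known samples does the same, provided that the output does not identify all the choices.

### 1.1 Related Works

**Certified unlearning.** The guarantees of [1, 2, 3, 4] add noise to the objective, the iterates or the output. Those of [1, 4] build on privacy amplification by iteration [5]. Recent work lowers the noise by calibrating it to the deleted point [6] or to the retained set [7]. Ullah et al. [8] use sampling randomness for exact unlearning, but they store the trajectory and recompute it when a coupling fails. The algorithm studied here adds no noise and stores no trajectory.

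**Intrinsic randomness of SGD.** Hyland and Tople [9] estimate empirically the privacy that this randomness provides. Jagielski et al. [10] observe forgetting in large models, show that deterministic training need not forget, and prove forgetting for a mean estimation task. Camuto et al. [11] bound the dimension of the stationary law of SGD by a ratio of entropy to contraction. None of these works gives a threshold for forgetting.

**Techniques.** Comparing entropy with contraction, and averaging a second moment over parameters, is classical for self-similar and self-affine measures [12, 13]. The same computation proves the leftover hash lemma [14]. Applied directly here, it loses a factor exponential in $d$. The weights in Lemma 3.4 remove this factor. Lemma 2.5 is a standard integration by parts, as in [15]. Theorem 3.5 uses the sampling idea of Nisan and Zuckerman [16] and symmetrization of $U$-statistics [17].

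## 2 Preliminaries

A dataset has $n$ positions, each holding a point of an open convex set $U\subset\mathbb R^d$. As in [1], a deletion replaces the point at one position. The loss is $f(x;z)$, with gradient $g=\nabla_xf$. Let $\mathcal C_R$ be the closed ball of radius $R$, and let $\mu$ be Lebesgue measure scaled so that $\mu(\mathcal C_R)=1$. Densities of iterates are taken with respect to $\mu$. We write $s_{\min}$ for the smallest singular value and $N=n/b$, and we assume $N\ge3$. The letters $C,C_1,\dots$ and the constants in $O(\cdot)$ are absolute.

> **Algorithm 1: (Un)learning with plain SGD**
>
> 1. A *step* on $\mathcal D=(z_1,\dots,z_n)$ has $b$ *slots*. They draw independent uniform indices $i_1,\dots,i_b\in[n]$, and $x\leftarrow x-\frac\eta b\sum_{a=1}^b g(x;z_{i_a})$.
> 2. **Learning** $\mathcal M_T(\mathcal D)$: draw $x_0\sim\nu_0$ and take $T$ steps on $\mathcal D$.
> 3. **Unlearning** $\mathcal U_K(x,\mathcal D')$: take $K$ steps on the updated dataset $\mathcal D'$, starting from $x$.

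More generally, a *run* starts from $\nu_0$ and takes steps while points are replaced on a schedule fixed in advance. All data points, including replacements, are independent. The indices and $x_0$ are not released.

**Definition 2.1 (Advantage).** For outputs $X$ and $Y$, let $\mathrm{Adv}(X,Y)$ be the total variation distance between their laws *conditional on all the data*.

Thus $\mathrm{Adv}\le\delta$ between the unlearned and retrained models is the usual $(0,\delta)$-unlearning inequality for the given datasets. We bound $\mathbb E\,\mathrm{Adv}$, the mean over the data. If it is at most $\delta^2$, the inequality holds with probability at least $1-\delta$.

**Assumption 2.2.** The gradient $g$ is $C^2$ on $\mathbb R^d\times U$. For some $Q\ge\max\{n,d,R,1/\eta,1/m\}$ and all $x\in\mathcal C_R$, $z\in U$:

- $mI\preceq\partial_xg\preceq LI$, where $m>0$ and $\eta\le1/(2L)$.
- The first and second derivatives of $g$ have operator norm at most $Q$.
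- $x-\eta g(x;z)\in\mathcal C_R$.

The law $\nu_0$ is supported on $\mathcal C_R$ and has density at most $Q^d$.

We make this assumption throughout. The third item holds if $\|g(0;z)\|\le mR$, and it makes projection unnecessary. Put $c=1-\eta m$. The Jacobian of a step is symmetric with eigenvalues in $[1-\eta L,c]$, so each step is an injective $c$-contraction of $\mathcal C_R$.

**Definition 2.3 (Regular point).** A random point $z$ is *regular* if it has a Lipschitz density $p$ with compact support in $U$, $\|\nabla p\|_{L^1}\le Q$, and
$$\mathbb P\big(s_{\min}(\partial_zg(x;z))\le s\big)\le Qs\qquad\text{for all }x\in\mathcal C_R,\ s>0 .$$
A position is regular if every point that it ever holds is regular.

Section 4 verifies this condition for logistic regression.

**Definition 2.4 (Volume contraction).** Let $\chi_-$ and $\chi_+$ be the infimum and supremum of
$$-\log\det\Big(I-\frac\eta b\sum_{a=1}^b\nabla_x^2f(x;z_a)\Big)$$
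over $x\in\mathcal C_R$ and $z_1,\dots,z_b\in U$. Note that $\chi_-\ge d\eta m$.

### 2.1 Converting a Small Displacement to a Total Variation Bound

The next lemma plays the role that privacy amplification by iteration plays in [1]. It is proved in Appendix A.

**Lemma 2.5.** Let $z$ have a Lipschitz density $p$ with compact support in $U$. Let $\Phi_\tau(z)\in\mathbb R^d$ be $C^2$ in $(\tau,z)\in[0,1]\times U$. Suppose that $\|\partial_z^2\Phi\|\le\Lambda$ with $\Lambda\ge1$, and that $\|\partial_\tau\Phi\|,\|\partial_\tau\partial_z\Phi\|\le\beta$. Then for $0<s\le1$,
$$\mathrm{TV}\big(\Phi_0(z),\Phi_1(z)\big)\le\mathbb P\big(s_{\min}(\partial_z\Phi_0(z))\le3s\big)+\big(\|\nabla p\|_{L^1}+3d\Lambda\big)\frac{\beta}{s^2}.$$

## 3 Certified Unlearning Guarantees for Plain SGD

### 3.1 The Unlearning Threshold

**Theorem 3.1 (Fast unlearning below the threshold).** Let $\varepsilon,\delta\in(0,1)$ and $K\le T$. Suppose that
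$$K\ge C\,\frac{L}{\varepsilon m}\cdot\frac{\log(QT/\delta)}{\eta m},\qquad q:=\Big\lfloor\frac{\varepsilon n}{256\,bK}\Big\rfloor\ge2,\qquad\chi_+\le(1-\varepsilon)\,b\log q,$$
and that at most $q$ positions are not regular. Then any two runs that have between $K$ and $2T$ steps, and use the same datasets in their last $K$ steps, satisfy $\mathbb E\,\mathrm{Adv}\le\delta$. In particular,
$$\mathbb E\,\mathrm{Adv}\big(\mathcal U_K(\mathcal M_T(\mathcal D),\mathcal D'),\ \mathcal M_T(\mathcal D')\big)\le\delta .$$

The deleted point need not be regular. It can be any fixed outlier in $U$.

**Theorem 3.2 (No fast unlearning above the threshold).** Fix any dataset $\mathcal D'$, and obtain $\mathcal D$ by putting a regular point in one position. Let $\varepsilon\in(0,1)$ and suppose that
$$\chi_-\ge(1+\varepsilon)\,b\log\big(e(N+1)\big),\qquad T\ge\frac C\varepsilon\Big(\frac Lm(K+N\log N)+\frac{\log Q}{\eta m}\Big).$$
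Then for every retraining length $T'\ge T$,
$$\mathbb E\,\mathrm{Adv}\big(\mathcal U_K(\mathcal M_T(\mathcal D),\mathcal D'),\ \mathcal M_{T'}(\mathcal D')\big)\ge1-\frac{C\log Q}{\eta mN}.$$

The test in the proof depends only on $\mathcal D'$ and never rejects a retrained model. Since $T'=T+K$ is allowed, the failure is not caused by a difference in the number of steps.

**Corollary 3.3 (Phase transition).** Fix $\varepsilon\in(0,1)$ and let all points be regular. Let $N\to\infty$ with $T\ge N^2$, and suppose that $1/(\eta m)$ and $\log(QT/\delta)$ are $N^{o(1)}$. Consider one deletion.

1. If $\chi_+\le(1-\varepsilon)b\log N$, then $K=O\big(\frac{L}{\varepsilon\eta m^2}\log\frac{QT}{\delta}\big)$ steps give $\mathbb E\,\mathrm{Adv}\le\delta$. This is a vanishing fraction of an epoch.
2. If $\chi_-\ge(1+\varepsilon)b\log N$, then every $K\le\varepsilon mT/(CL)$ leaves $\mathbb E\,\mathrm{Adv}\ge1-o(1)$.

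*Proof.* Apply the two theorems with $\varepsilon/2$. Since $L/m\le1/(\eta m)=N^{o(1)}$, both $\log q$ and $\log(e(N+1))$ equal $(1+o(1))\log N$. In the condition on $T$, the terms without $K$ are $o(N^2)$. ∎

The transition is therefore sharp whenever $\chi_+-\chi_-=o(b\log N)$. For logistic regression this difference is at most $\log2$ in every dimension.

We now state the lemma behind Theorem 3.1. Let $G_1,\dots,G_J$ be disjoint finite sets. Let $W$ and the pairs $(z_i,\hat z_i)$, $i\in\bigcup_jG_j$, be independent. One should think of $\hat z_i$ as a blurred copy of $z_i$. The operator $E_j$ integrates out the pairs indexed by $G_j$. The operator $\hat E_j$ integrates out $z_i$ conditionally on $\hat z_i$, for $i\in G_j$. For a random function $F$ on $\mathcal C_R$, put $\|F\|_*=\mathbb E\int|F|\,d\mu$.

**Lemma 3.4 (Extraction).** For $u\in G_1\times\dots\times G_J$, let $\Delta_u$ and $\pi_u$ be functions on $\mathcal C_R$ determined by $W,z_{u_1},\dots,z_{u_J}$. Assume $|\Delta_u|\le\pi_u$ and $\sum_u\|\pi_u\|_*\le2$. Let $w_{j,u}\ge0$ be functions determined by $W$ and $(\hat z_{u_l})_{l\ne j}$. Suppose that for some $\alpha\le1$ and all $j$,
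$$\text{(a) }\sum_u\|E_j\pi_u-w_{j,u}\|_*\le\alpha,\qquad\text{(b) }\sum_u\|\hat E_j\Delta_u\|_*\le\alpha,\qquad\text{(c) }\sum_u\|\pi_u\mathbf 1\{\pi_u>\alpha\}\|_*\le\alpha .$$
Then $\big\|\sum_u\Delta_u\big\|_*\le10J^{3/2}\sqrt\alpha$.

*Sketch of proof of Theorem 3.1.* We delay the start of a run by one step at a time. This reduces the problem to a block of $K$ steps, within which few points are reused. We split the positions into groups and tell the adversary which group each slot draws from. Most slots then have a group to themselves, and $u$ lists their hidden indices in the last part of the block.

Condition (a) says that resampling one selected point hides the fine details of the others. Condition (b) says that resampling only its fine details hides the starting point. Both follow from Lemma 2.5 and contraction. Condition (c) says that no single $u$ contributes much density, and this is where entropy must exceed volume contraction. The full proofs are in Appendices B and C.

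**Matching the rate of noisy SGD.** The bound of [1] requires $1/(\eta m)$ steps, times a logarithm. Away from the threshold, a different argument (Appendix E) gives the same order with no noise.

**Theorem 3.5.** The conclusion of Theorem 3.1 also holds if $K\le T$,
$$K\ge C\,\frac{\log(QT/\delta)}{\eta m},\qquad q:=\Big\lfloor\frac n{512\,bK}\Big\rfloor\ge256\,e^{64\chi_+/b},$$
and at most $q$ positions are not regular.

**Different mini-batch sampling strategies.** The analysis in [1] favors one random partition reused in every epoch. Without noise, this preference is reversed. A reused partition produces at most $n!$ maps, however many whole epochs are run. If $N\ge C\log Q/(\eta m)$, the proof in Appendix D applies with $\mu(S)\le n!\,e^{-\chi_-T}$. So for each $K$ the certificate fails once $T$ is large, even when $\chi_+$ is small.

### 3.2 Unlearning Multiple Data Points

Theorems 3.1 and 3.5 do not limit the number of replacements before the last $K$ steps. A batch request of any size therefore costs $K$ steps. For sequential requests, the same $K$ serves each request, and errors do not accumulate. The length of the history enters only through $\log T$.

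## 4 Application to Logistic Regression

Let $U$ be the open unit ball, and let $z$ be a feature vector multiplied by its label. For $0<\lambda\le1$, consider
$$f(x;z)=\log(1+e^{-\langle z,x\rangle})+\tfrac\lambda2\|x\|^2 .$$
Take $m=\lambda$, $L=\lambda+\frac14$, $\eta\le1/(2L)$, $R=1/\lambda$, and $\nu_0$ uniform on $\mathcal C_R$.

**Proposition 4.1.** Suppose that each point has a Lipschitz density with compact support in $U$ and $\|\nabla p\|_{L^1}\le\Gamma$. Then Assumption 2.2 holds and all points are regular, with $\log Q=O(1/\lambda+\log(nd\Gamma/\eta))$. Moreover,
$$d\log\tfrac1{1-\eta\lambda}\le\chi_-\le\chi_+\le d\log\tfrac1{1-\eta\lambda}+\log2 .$$
Hence the transition in Corollary 3.3 occurs at $d\log\frac1{1-\eta\lambda}=(1+o(1))\,b\log(n/b)$.

*Proof.* We have $\|g(0;z)\|\le\frac12\le mR$, and the first two derivatives of $g$ are bounded by a polynomial in $R$.

The Hessian of a batch is $\lambda I+H$, where $H\succeq0$ and $\operatorname{tr}H\le\frac14$. The Jacobian is thus $c(I-\eta H/c)$. The step size condition gives $\operatorname{tr}(\eta H/c)\le\frac12$, so $\det(I-\eta H/c)\in[\frac12,1]$. This proves the bounds on $\chi_\pm$.

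Let $\varsigma$ be the sigmoid and $y=\langle z,x\rangle$. Then
$$\partial_zg=-\varsigma(-y)\big(I-\varsigma(y)zx^\top\big).$$
The equation $y\varsigma(y)=1$ has a single root $y_*\approx1.28$. The function $y\varsigma(y)$ is negative for $y<0$ and has slope at least $\frac12$ for $y\ge0$. So $|1-y\varsigma(y)|\ge\frac12\min\{1,|y-y_*|\}$, and the Sherman–Morrison formula gives
$$s_{\min}(\partial_zg)\ge e^{-4R}\min\{1,|y-y_*|\}.$$

Suppose $e^{4R}s\le\frac14$. Then $s_{\min}\le s$ forces $|y-y_*|\le e^{4R}s$, which is possible only if $\|x\|\ge1$. Every one-dimensional marginal of $p$ has density at most $\Gamma/2$, so this event has probability at most $\Gamma e^{4R}s$. For larger $s$, the bound $4e^{4R}s$ is trivial. ∎

The critical dimension is about $b\log N/(\eta\lambda)$, which is far below $n$ in this regime. So the failure is not caused by the data lying in a proper subspace.

## 5 Limitations and Conclusion

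**Limitations.**

- We assume strong convexity, sampling with replacement, non-adaptive requests and exact arithmetic. The test in Theorem 3.2 is not claimed to be efficient.
- The guarantee holds for most datasets. Some such restriction is necessary: if all retained points coincide, unlearning applies a fixed injective map and erases nothing.
- The upper bounds are mixing statements, so they also show that a fresh run of $K$ steps reproduces a run of $T$ steps.
- The two thresholds are separated when $1/(\eta m)$ is a positive power of $N$, or when $\chi_+$ and $\chi_-$ are far apart. We do not know whether the factor $L/m$ in Theorem 3.1 is needed.

**Conclusion.** For plain SGD on regular data, certified unlearning is governed by the comparison between mini-batch entropy and volume contraction. The cost of unlearning jumps from logarithmic to linear in the training time when the second overtakes the first.

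## References

[1] E. Chien, H. Wang, Z. Chen, P. Li. Certified machine unlearning via noisy stochastic gradient descent. NeurIPS, 2024.

[2] C. Guo, T. Goldstein, A. Hannun, L. van der Maaten. Certified data removal from machine learning models. ICML, 2020.

[3] S. Neel, A. Roth, S. Sharifi-Malvajerdi. Descent-to-delete: gradient-based methods for machine unlearning. ALT, 2021.

[4] A. Koloskova, Y. Allouah, A. Jha, R. Guerraoui, S. Koyejo. Certified unlearning for neural networks. ICML, 2025.

[5] V. Feldman, I. Mironov, K. Talwar, A. Thakurta. Privacy amplification by iteration. FOCS, 2018.

[6] H. Benarroch, J. Atif, O. Cappé. Certified per-instance unlearning using individual sensitivity bounds. arXiv:2602.15602.

[7] C. Heinzler, K. Malihi, A. Sanyal. Less noise, same certificate: retain sensitivity for unlearning. arXiv:2603.03172.

[8] E. Ullah, T. Mai, A. Rao, R. Rossi, R. Arora. Machine unlearning via algorithmic stability. COLT, 2021.

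[9] S. Hyland, S. Tople. An empirical study on the intrinsic privacy of SGD. arXiv:1912.02919.

[10] M. Jagielski et al. Measuring forgetting of memorized training examples. ICLR, 2023.

[11] A. Camuto, G. Deligiannidis, M. Erdogdu, M. Gürbüzbalaban, U. Şimşekli, L. Zhu. Fractal structure and generalization properties of stochastic optimization algorithms. NeurIPS, 2021.

[12] Y. Peres, B. Solomyak. Absolute continuity of Bernoulli convolutions, a simple proof. Math. Res. Lett., 1996.

[13] T. Jordan, M. Pollicott, K. Simon. Hausdorff dimension for randomly perturbed self affine attractors. Comm. Math. Phys., 2007.

[14] R. Impagliazzo, L. Levin, M. Luby. Pseudo-random generation from one-way functions. STOC, 1989.

[15] V. Bally, L. Caramellino. On the distances between probability density functions. Electron. J. Probab., 2014.

[16] N. Nisan, D. Zuckerman. Randomness is linear in space. J. Comput. Syst. Sci., 1996.

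[17] V. de la Peña, E. Giné. *Decoupling: From Dependence to Independence.* Springer, 1999.

## A Proof of Lemma 2.5 and Derivative Bounds

We may assume $\beta\le s$, since otherwise the bound exceeds $1$. Let $\zeta(z)$ be $s_{\min}(\partial_z\Phi_0(z))/s-2$, clipped to $[0,1]$. This function is $(\Lambda/s)$-Lipschitz. On its support, $s_{\min}(\partial_z\Phi_\tau)\ge s$ for all $\tau$. There the field $V=(\partial_z\Phi_\tau)^{-1}\partial_\tau\Phi_\tau$ satisfies
$$\|V\|\le\beta/s,\qquad|\operatorname{div}V|\le2d\Lambda\beta/s^2 .$$
For smooth $\varphi:\mathbb R^d\to[0,1]$,
$$\frac d{d\tau}\int\varphi(\Phi_\tau)\,\zeta p\,dz=\int\big\langle\nabla_z[\varphi(\Phi_\tau)],V\big\rangle\zeta p\,dz=-\int\varphi(\Phi_\tau)\operatorname{div}(\zeta pV)\,dz .$$
The right side is at most $(\|\nabla p\|_{L^1}+3d\Lambda)\beta/s^2$ in absolute value. The omitted mass $\int(1-\zeta)p$ is at most the probability in the statement. Integrate over $\tau$ and take the supremum over $\varphi$. ∎

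The next lemma supplies the derivative bounds. It applies the geometric series behind the $W_\infty$ tracking of [1] to derivatives.

**Lemma A.1.** Fix the starting point of a run. Let the point used in each slot be an affine function of $(\tau,z)$, with slope at most $1$ in $z$ and at most $\beta$ in $\tau$. Then every iterate satisfies
$$\|\partial_zx_t\|,\ \|\partial_z^2x_t\|\le Q^{O(1)},\qquad\|\partial_\tau x_t\|,\ \|\partial_\tau\partial_zx_t\|\le Q^{O(1)}\beta .$$

*Proof.* Differentiating the update gives $\|\partial_zx_t\|\le c\|\partial_zx_{t-1}\|+\eta Q$, so $\|\partial_zx_t\|\le Q/m$. Differentiating again gives
$$\|\partial_z^2x_t\|\le c\|\partial_z^2x_{t-1}\|+\eta Q(1+Q/m)^2 .$$
Replacing one $\partial_z$ by $\partial_\tau$ multiplies the additive terms by $\beta$. Finally, $\eta/(1-c)=1/m\le Q$. ∎

## B Proof of Lemma 3.4

**Truncation.** Define
$$\tilde\Delta_u=\Delta_u\,\mathbf 1\{\pi_u\le\alpha,\ \text{and }E_j\pi_u\le2w_{j,u}\text{ for all }j\}.$$
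The event $B=\{E_j\pi_u>2w_{j,u}\}$ does not involve the variables of $G_j$. Hence
$$\|\pi_u\mathbf 1_B\|_*=\|(E_j\pi_u)\mathbf 1_B\|_*\le2\|E_j\pi_u-w_{j,u}\|_* .$$
Conditions (a) and (c) give the first bound below, and (b) then gives the second:
$$\sum_u\|\Delta_u-\tilde\Delta_u\|_*\le3J\alpha,\qquad\sum_u\|\hat E_j\tilde\Delta_u\|_*\le4J\alpha.\tag{1}$$

**Weighted second moment.** Put $w_j=\sum_uw_{j,u}$ and $w=1+\sum_jw_j$. By (a), $\|w\|_*\le4J$. The Cauchy–Schwarz inequality gives
$$\Big\|\sum_u\tilde\Delta_u\Big\|_*^2\le4J\sum_{u,v}\mathbb E\int\frac{\tilde\Delta_u\tilde\Delta_v}{w}\,d\mu.\tag{2}$$
The terms with $u=v$ sum to at most $2\alpha$, because $\tilde\Delta_u^2\le\alpha\pi_u$ and $w\ge1$.

Now let $j$ be the first coordinate with $u_j\ne v_j$. Condition on every variable except $z_{u_j}$. This fixes $\tilde\Delta_v$ and $w$, so we may replace $\tilde\Delta_u$ by $\hat E_j\tilde\Delta_u$. The $(u,v)$ term is therefore at most
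$$\mathbb E\int|\hat E_j\tilde\Delta_u|\,\frac{\pi_v\mathbf 1\{E_j\pi_v\le2w_{j,v}\}}{1+w_j}\,d\mu .$$
In this expression only $\pi_v$ involves the pair $(z_{v_j},\hat z_{v_j})$. Integrating out that pair bounds the numerator by $2w_{j,v}$. After summing over $v$, the fraction is at most $2$. By (1), the terms with first difference $j$ sum to at most $8J\alpha$.

The right side of (2) is thus at most $40J^3\alpha$. Adding the truncation error gives $3J\alpha+\sqrt{40J^3\alpha}\le10J^{3/2}\sqrt\alpha$. ∎

## C Proof of Theorem 3.1

Set
$$\omega=\frac\delta{QT},\qquad\alpha=\omega^{20},\qquad k=\Big\lceil\frac{C_1\log(1/\omega)}{\varepsilon\eta m}\Big\rceil .$$
Then $\omega\le\frac12$, and both $Q$ and $bK$ are at most $1/\omega$. We choose $C_1$ first and $C$ afterwards, so that $k<K$.

**Step 1: reduction to one block.** Consider any $K$ consecutive steps, numbered $1,\dots,K$. Start one process from $\nu_0$ before step $1$, and another from $\nu_0$ before step $2$. Let $X$ and $X'$ be their iterates after step $K$. We will prove
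$$\mathbb E\,\mathrm{Adv}(X,X')\le\omega^2.\tag{3}$$
Given the data, later steps apply the same Markov kernel to both laws. So (3) lets us delete the first step of any run of length at least $K$, at cost $\omega^2$. After at most $4T$ deletions, both runs in the theorem consist of the same $K-1$ steps. Since $4T\omega^2\le\delta$, the theorem follows.

**Step 2: groups and free slots.** Partition the regular positions into groups with sizes in $[q,2q)$. The other positions form one exceptional group. A slot of the block is *free* if its index lies in a regular group from which no other slot of the block draws.

Fix an interval of $k$ steps in the block. Expose the groups of the slots outside it, and then those of its $bk$ slots one at a time. Let $Y$ count the slots of the interval whose group is exceptional or has already appeared. Each is counted with conditional probability at most $3qbK/n\le\varepsilon/64$. Markov's inequality for $e^Y$ gives
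$$\mathbb P(Y\ge\varepsilon bk/8)\le e^{-\varepsilon bk/16}.$$
At most $2Y$ slots of the interval are not free. So, except with probability $Ke^{-\varepsilon bk/16}\le\omega^{10}$,
$$\text{every interval of $k$ steps has at most $\varepsilon bk/4$ slots that are not free.}\tag{4}$$

Condition on the group of every slot and the index of every slot that is not free. This information is independent of the data. By convexity of total variation, it suffices to bound the conditional advantage when (4) holds. The indices of the free slots are now independent and uniform in their groups.

Let $G_1,\dots,G_J$ be the groups of the free slots in the last $k$ steps. For $i\in G_j$, let $z_i$ be the point at position $i$ when slot $j$ draws. Let $W$ collect all other data. Let $\rho_u$ and $\rho_u'$ be the densities of $X$ and $X'$ given the data and the indices $u$ of these $J$ slots. Densities are defined pointwise by the change of variables formula. With $P=\prod_j|G_j|^{-1}$, put
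$$\Delta_u=P(\rho_u-\rho_u'),\qquad\pi_u=P(\rho_u+\rho_u').$$
The conditional expected advantage is $\frac12\|\sum_u\Delta_u\|_*$.

**Step 3: conditions (a) and (b).** Let $r=\omega^{C_2}e^{-6\eta Lk}$ and $\hat z_i=z_i+r\xi_i$. Here the $\xi_i$ are independent, with density proportional to $(1-\|\xi\|)_+$. They appear only in the analysis. The point $\tilde z_i=\mathbb E[z_i\mid\hat z_i]$ lies in $U$ and is within $2r$ of $z_i$. Define $w_{j,u}$ to be $E_j\pi_u$ with each $z_{u_l}$, $l\ne j$, replaced by $\tilde z_{u_l}$.

For (a), take either process. Fix its start, all indices, and all data and blurred copies except those of $z=z_{u_j}$. Let $\Phi_\tau(z)$ be the output when the other $z_{u_l}$ move linearly to $\tilde z_{u_l}$. By Lemma A.1, Lemma 2.5 applies with $\Lambda=Q^{O(1)}$ and $\beta=Q^{O(1)}r$.

The point $z$ is used once, at an iterate $x$ that does not depend on it. Each later step has $s_{\min}\ge1-\eta L\ge e^{-2\eta L}$. Thus
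$$s_{\min}(\partial_z\Phi_0)\ge e^{-2\eta Lk}\,\frac\eta b\,s_{\min}(\partial_zg(x;z)).$$
By regularity, the choice $s=r^{1/3}$ bounds the total variation by $Q^{O(1)}e^{2\eta Lk}r^{1/3}$. This is at most $\alpha/4$ for large $C_2$. Averaging over the fixed variables gives (a).

For (b), give both processes the same indices. Just before the step containing slot $j$, their iterates $x,x'$ do not depend on $z$ and satisfy $\|x-x'\|\le2Rc^{K-k-1}$. Let $\Phi_\tau(z)$ be the result of applying that step to $(1-\tau)x+\tau x'$. The density of $\xi_i$ has a gradient of $L^1$ norm $d+1$. So the conditional density of $z$ satisfies
$$\mathbb E\,\|\nabla p(\cdot\mid\hat z)\|_{L^1}\le Q+(d+1)/r .$$

Apply Lemma 2.5 conditionally on $\hat z$ with $s=c^{(K-k)/3}$, and average over $\hat z$. The bound is $Q^{O(1)}c^{(K-k)/3}/r$. Later steps do not involve $z$ and cannot increase it. It is at most $\alpha/2$ once
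$$\eta m(K-k)\ge18\eta Lk+C_3\log(1/\omega),$$
which follows from the hypothesis on $K$. This gives (b).

**Step 4: condition (c).** We treat the first process, and the second is the same. Let $v$ list the actual indices of all free slots. Let $x_t$ be the actual iterate after step $t$, and let $\rho^t$ be its density given the data. Put $t_0=K-k$.

Consider a free slot $j$ in a step $t\le t_0$, with group $G$. Split $\rho^t=\sum_{i\in G}\rho^{t,i}$ according to the index in this slot, and define
$$Y_j=\sum_{i\in G\setminus\{v_j\}}\rho^{t,i}(x_t).$$
We claim that $Y_j\le\omega^{-O(d)}$ except with probability $3\omega^{25}$.

Let $\bar\rho$ be the average of $\rho^t$ over the data in $G$. The iterate $x_t$ does not depend on the unselected points of $G$, and $\rho^{t,i}$ depends on the data in $G$ only through the point at $i$. Averaging $Y_j$ over the unselected points therefore gives at most $\bar\rho(x_t)$. So $Y_j\le\omega^{-25}\bar\rho(x_t)$ except with probability $\omega^{25}$.

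Given the data outside $G$, the iterate $x_t$ has density $\bar\rho$. Apply Lemma 2.5 to the point in slot $j$, with $\Phi_\tau=x_t+\tau h$. It shows that translation by $h$ changes $\bar\rho$ by at most $Q^{O(1)}\|h\|^{1/3}$ in total variation. For some radius $r_0=\omega^{O(1)}$, the density $\bar\rho$ is thus within $\omega^{25}$ of its convolution with the uniform law on a ball of radius $r_0$. That convolution is bounded by $(R/r_0)^d$. Hence $\bar\rho(x_t)\le2(R/r_0)^d$ except with probability $2\omega^{25}$. This proves the claim.

Next, $\rho^{t_0}(x_{t_0})$ is a sum over assignments $v'$ of the free slots up to step $t_0$. Suppose that $v'$ agrees with $v$ after step $t$. These later steps form the same injective map for both assignments. So the term of $v'$ is its term in $\rho^t(x_t)$ multiplied by at most
$$q^{-F}e^{\chi_+(t_0-t)},$$
where $F$ counts the free slots in steps $t+1,\dots,t_0$.

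Split these steps into intervals of length $k$ and a remainder. By (4) and $\chi_+\le(1-\varepsilon)b\log q$, each full interval contributes a factor at most $q^{-3\varepsilon bk/4}$. The remainder contributes at most $q^{\varepsilon bk/4}$. Separate $v'=v$, and sort the other $v'$ by the last slot at which they differ from $v$. This gives
$$\rho^{t_0}(x_{t_0})\le q^{\varepsilon bk/4}\Big(Q^d+\sum_jY_j\Big).$$

The last $k$ steps form one more full interval. Also $b\log q\ge\chi_+\ge d\eta m$. So, except with probability $3bK\omega^{25}\le\alpha/4$, the actual $u$ satisfies
$$P\rho_u(X)\le q^{-\varepsilon bk/2}\,\omega^{-O(d)}\le\omega^{C_1d/2-O(d)}\le\alpha/2 .$$
The constant in $O(d)$ does not depend on $C_1$, so the last inequality holds for large $C_1$. For $a,a'\ge0$,
$$(a+a')\mathbf 1\{a+a'>\alpha\}\le2a\mathbf 1\{a>\alpha/2\}+2a'\mathbf 1\{a'>\alpha/2\}.$$
Take $a=P\rho_u$ and $a'=P\rho'_u$, integrate, and sum over $u$. This gives (c).

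**Step 5: conclusion.** Since $J\le1/\omega$, Lemma 3.4 yields
$$\mathbb E\,\mathrm{Adv}(X,X')\le\omega^{10}+5\omega^{-3/2}\omega^{10}\le\omega^2,$$
which is (3). ∎

## D Proof of Theorem 3.2

**The retrained model lies in a small set.** A step on $\mathcal D'$ is one of at most $\binom{n+b-1}{b}\le(e(N+1))^b$ maps. Let $S$ be the union of the images of $\mathcal C_R$ under all compositions of $T$ such maps. Then $\mathcal M_{T'}(\mathcal D')\in S$ for all $T'\ge T$, and
$$\mu(S)\le(e(N+1))^{bT}e^{-\chi_-T}\le e^{-\varepsilon\chi_-T/2}\le e^{-\varepsilon d\eta mT/2}.$$

**The unlearned model avoids this set.** Let $X$ be the unlearned model and $z$ the deleted point. Put $t_1=\lceil N\log N\rceil$ and $\ell=\lceil C_1\log Q/(\eta m)\rceil$, so that $T\ge t_1+\ell$.

Except with probability $1/N$, the point $z$ is drawn in the last $t_1$ training steps. Consider the last slot that draws it. Earlier draws remain independent and uniform. So, except with probability $\ell/N$, no other slot of that step or of the preceding $\ell-1$ steps draws $z$. Fix $x_0$ and indices with both properties.

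Let $\tilde x$ be the result of applying those $\ell-1$ steps to the origin. It does not depend on $z$. The actual iterate before the step is within $Rc^{\ell-1}$ of $\tilde x$, and its derivative in $z$ has norm at most $c^{\ell-1}Q/m$. Therefore
$$\partial_zX=-\frac\eta b\,A\big(\partial_zg(\tilde x;z)+B\big),\qquad\|B\|\le Q^{O(1)}c^\ell\le\frac1{2Q^2}.$$
Here $A$ is the Jacobian of the later steps, so $s_{\min}(A)\ge\theta:=e^{-2\eta L(K+t_1)}$. By regularity, $s_{\min}(\partial_zX)>\theta\eta/(2bQ^2)$ except with probability $1/Q\le1/N$.

Apply Lemmas 2.5 and A.1 to $\Phi_\tau=X+\tau h$ with $s=\theta\eta/(6bQ^2)$. Over the randomness of $z$, they give $\mathrm{TV}(X,X+h)\le2/N$ whenever $\|h\|\le r:=\theta^2Q^{-C_2}$. Averaging over $h$ in this ball,
$$\mathbb P(X\in S)\le\frac2N+\mu(S)\Big(\frac Rr\Big)^d\le\frac3N .$$
The last step uses $\log(R/r)\le4\eta L(K+t_1)+O(\log Q)$ and the hypothesis on $T$. Removing the conditioning gives $\mathbb P(X\in S)\le(\ell+4)/N$. Testing membership in $S$ proves the theorem. ∎

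## E Proof of Theorem 3.5

Use Steps 1 and 2 of Appendix C with $\varepsilon=\frac12$ and $k=\lfloor K/2\rfloor$. Then $J\ge bK/4$. Put $\rho=P\sum_u\rho_u$ and $\rho'=P\sum_u\rho_u'$. The argument for condition (b), with no blurring, gives
$$\|E_j(\rho-\rho')\|_*\le\beta:=Q^{O(1)}e^{-\eta mK/6}\qquad\text{for all }j.$$
For $S\subset[J]$, let $\Pi_S=\prod_{j\in S}(I-E_j)$. Expanding the product gives
$$\|\rho-\rho'\|_*\le2^{|S|}\beta+\|\Pi_S\rho\|_*+\|\Pi_S\rho'\|_*.\tag{5}$$

**Symmetrization.** For $v\in\prod_{j\in S}G_j$, let $f_v=P\sum_{u:\,u_S=v}\rho_u$. Take independent copies of the data. For $B\subset S$, let $f_v^B$ be $f_v$ with the copies used in the groups indexed by $B$. Put
$$h_v=\sum_{B\subset S}(-1)^{|B|}f_v^B .$$
Then $\Pi_S\rho$ is the average of $\sum_vh_v$ over the copies.

Swapping a point $z_i$ with its copy changes the sign of $h_v$ if $v$ contains $i$, and leaves it unchanged otherwise. So the family $(h_v)$ has the same law as $(h_v\prod_{j\in S}\epsilon_{v_j})$, where the $\epsilon_i$ are independent random signs. These products of signs are orthonormal. By the Cauchy–Schwarz and triangle inequalities,
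$$\|\Pi_S\rho\|_*\le\Big\|\Big(\sum_vh_v^2\Big)^{1/2}\Big\|_*\le2^{|S|}\Big\|\Big(\sum_vf_v^2\Big)^{1/2}\Big\|_* .$$

Let $u$ be the actual indices, and draw $u'$ independently from their posterior given $X$ and the data. The posterior probability of $u_S=v$ is $f_v(X)/\rho(X)$. Jensen's inequality now gives
$$\|\Pi_S\rho\|_*\le2^{|S|}\,\mathbb P(u_S=u'_S)^{1/2}.\tag{6}$$

**Two posterior samples rarely agree.** Let $A$ count the coordinates on which $u$ and $u'$ agree. Every $\rho_u$ is at most $Q^de^{\chi_+K}\le e^{2\chi_+K}$. Given the data, the pair $(u,u')$ therefore has probability
$$P^2\int\frac{\rho_u\rho_{u'}}\rho\,d\mu\le P^2e^{2\chi_+K}\int\frac{\rho_u}\rho\,d\mu .$$
For each $u$ we have $P\sum_{u'}q^{A}\le2^J$. Also $P\sum_u\int\rho_u/\rho\,d\mu\le1$. The hypothesis on $q$ and the bound $J\ge bK/4$ give
$$\mathbb E\,q^A\le2^Je^{2\chi_+K}\le q^{J/8}.$$

**A random subset.** Put $t=\eta mK/8$. Include each $j$ in $S$ independently with probability $y=t/J\le\frac14$. Then $\mathbb E\,2^{|S|}\le e^t$, and
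$$\mathbb E\big[4^{|S|}\mathbf 1\{u_S=u_S'\}\big]=\mathbb E\big[(1+3y)^A(1-y)^{J-A}\big]\le e^{-t}\,\mathbb E\,e^{4yA}\le e^{-t}\big(\mathbb E\,q^A\big)^{4y/\log q}\le e^{-t/2}.$$
The same bounds hold for $\rho'$. Averaging (5) and (6) over $S$ gives
$$\|\rho-\rho'\|_*\le e^t\beta+2e^{-t/4}\le Q^{O(1)}e^{-\eta mK/32}\le\omega^3$$
for large $C$. Adding the error $\omega^{10}$ from Step 2 proves (3), and hence the theorem. ∎
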